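\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bth}{{\bm{\theta}}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bone}{\bm{1}}
\newcommand{\mean}{\bm{m}}
\DeclareMathOperator{\Var}{Var}

\allowdisplaybreaks[4]
\begin{document}

\title{The Metric Entropy of the Space of $D$-Norms}
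\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aulbach, Falk and Zott showed that the Wasserstein distance between normalized generators turns the $D$-norms on $\R^d$ into a complete separable metric space. We determine the size of this space. Let $N_d(t)$ be the least number of $D$-norms needed to approximate every $D$-norm on $\R^d$ within distance $2dt$. For each $t_0<1$ we prove that $1+\log N_d(t)$ lies between two constant multiples of $\sqrt d\,\bigl((1+t)^2/(4t)\bigr)^{d-1}$, for all $d\ge2$ and all $0<t\le t_0$. The two constants depend on $t_0$ only, and in particular not on the dimension. The same bounds hold for the Wasserstein space of all probability measures on the simplex. The general entropy estimates for Wasserstein spaces leave a gap here that is exponential in $d$.
\end{abstract}

\maketitle

\section{Introduction}

Call a random vector (rv) $\bZ=(Z_1,\dots,Z_d)$, $d\ge2$, a \emph{generator} if its components are nonnegative and have mean one. The \emph{$D$-norm} generated by $\bZ$ is
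\[
\norm{\bx}_D=E\Bigl(\max_{1\le i\le d}\abs{x_i}Z_i\Bigr),\qquad \bx\in\R^d.
\]
There are two extreme cases:
\begin{enumerate}
\item the constant vector $\bone=(1,\dots,1)$ generates $\norm\cdot_\infty$;
\item $d$ times a uniformly chosen coordinate vector generates $\norm\cdot_1$.
\end{enumerate}
These norms parametrize the dependence structures of multivariate extremes. The max-stable distribution functions with standard negative exponential margins are exactly the functions $\exp(-\norm{\bx}_D)$, $\bx\le\bzero$, and the two cases above describe complete dependence and independence. We refer to \citet{falk19} for this theory.

Every $D$-norm has a generator with $\norm{\bZ}_1=d$, and this normalized generator is unique in law \citep[Lemma 2.1]{afz15}. One can therefore equip the set $\mathbb D_d$ of all $D$-norms on $\R^d$ with the distance
\[
d_W\bigl(\norm\cdot_{D_1},\norm\cdot_{D_2}\bigr):=\inf E\bigl(\Vert\bZ^{(1)}-\bZ^{(2)}\Vert_1\bigr)\in[0,2d],
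\]
where the infimum runs over all couplings of the normalized generators. Our starting point is the following result \citep[Lemma 2.2]{afz15}.

\begin{theorem}[Aulbach, Falk, Zott]\label{thm:afz}
The metric space $(\mathbb D_d,d_W)$ is complete and separable.
\end{theorem}

By Prokhorov's theorem the space is even compact, so that finitely many $D$-norms represent all others up to a given error. We ask how many are needed. Let $N_d(t)$ be this number for the error $2dt$. Its logarithm is the \emph{metric entropy} of $\mathbb D_d$ in the sense of \citet{kt61}. We prove that
\begin{equation}\label{eq:intro}
1+\log N_d(t)\asymp\sqrt d\left(\frac{(1+t)^2}{4t}\right)^{d-1},\qquad d\ge2,\quad 0<t\le t_0,
\end{equation}
where $t_0<1$ is arbitrary and the implied constants depend on $t_0$ alone.

Wasserstein distances between generators, or equivalently between angular measures, have recently been used for estimation by \citet{zbmnw23}, for comparing max-stable laws by \citet{hashorva25}, and for clustering by \citet{grs26}. We know of no earlier study of the entropy of $\mathbb D_d$ itself. The closest results concern the Wasserstein space of \emph{all} probability measures on a compact metric space. \citet[Theorem A.1]{bgv07} bound its entropy at radius $t$ by $\log(C/t)$ times the covering number of the base space at radius $t/2$; see also \citet[Lemma 4]{nguyen13}. Lower bounds are due to \citet{kloeckner12}, \citet[Theorem D.1]{ksu13} and \citet[Theorems 1.3 and 1.6]{bb19}. The last of these papers also treats convex sets of measures. Over the simplex, these results identify the exponent $d-1$ of $1/t$ as $t\to0$. For local entropy bounds over an interval see \citet{ij26}.

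For fixed $d$, the order $t^{-(d-1)}$ in \eqref{eq:intro} is within reach of standard arguments. The main content of \eqref{eq:intro} is its uniformity in $d$. The estimates just cited change the radius by a constant factor, and this changes the entropy by a factor that is exponential in $d$. We can afford to change the radius only by a factor $1+O(1/d)$. At this precision the boundary of the simplex affects the base of the exponential. The constraint $E(\bZ)=\bone$ also becomes an obstacle, because the usual way of moving the centers of a covering into a given subset doubles the radius.

Several of our tools are adapted from other sources. Random codebooks and the change of measure by a test channel come from rate distortion theory \citep{berger71}; see \citet{smp21} for their covering interpretation in the case of exponential and Laplace sources. Mixtures of an atom at zero and an exponential law play a related role in \citet{verdu96}. Exhausting a measure by pieces of equal mass and growing radius is an idea of \citet{chevallier18}. We enforce the moment constraint by the online gradient method of \citet{zinkevich03}, in the spirit of the approachability theorem of \citet{blackwell56}.

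Section \ref{sec:main} contains the precise statement and two auxiliary results. In Section \ref{sec:lower} we obtain the lower bound from $D$-norms that are generated by a random sample. Section \ref{sec:frac} provides fractional coverings of the simplex by tilted balls. In Section \ref{sec:upper} we use them to construct a net of $D$-norms whose entropy has the optimal order.

\section{Covering Numbers of the Space of $D$-Norms}\label{sec:main}

It is convenient to divide the normalized generators by $d$. Put
\[
\Delta:=\set{\bx\in[0,\infty)^d:\,\norm{\bx}_1=1},\qquad \tau(\bx,\by):=\tfrac12\norm{\bx-\by}_1.
\]
With $v_\pm:=\max(\pm v,0)$ we have $\tau(\bx,\by)=\sum_i(y_i-x_i)_+=\sum_i(y_i-x_i)_-\le1$ on $\Delta$. The closed $\tau$-ball in $\Delta$ with center $\by$ and radius $r$ is denoted by $B(\by,r)$.

Let $\PP$ be the set of Borel probability measures on $\Delta$, and let $W$ be the Wasserstein metric on $\PP$ with cost function $\tau$. We write $\mean(P)\in\Delta$ for the mean of $P\in\PP$. By Jensen's inequality,
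\begin{equation}\label{eq:mean}
\tau(\mean(P),\mean(Q))\le W(P,Q).
\end{equation}
The law of $\bZ/d$ identifies $\mathbb D_d$ with
\[
\PP_D:=\set{P\in\PP:\,\mean(P)=\bone/d},
\]
and $d_W=2d\,W$ under this identification. Thus $N_d(t)$ is the least number of closed $W$-balls of radius $t$, \emph{with centers in $\PP_D$}, that cover $\PP_D$. Set
\[
\kappa(t):=\frac{(1+t)^2}{4t},\qquad V_d(t):=\sqrt d\,\kappa(t)^{d-1},\qquad 0<t<1.
\]

\begin{theorem}\label{thm:main}
For each $t_0\in(0,1)$ there are constants $0<c\le C<\infty$, depending only on $t_0$, such that
\[
c\,V_d(t)\le1+\log N_d(t)\le C\,V_d(t),\qquad d\ge2,\quad 0<t\le t_0.
\]
The same bounds hold if the centers may be arbitrary elements of $\PP$. They also hold for the covering numbers of the whole space $(\PP,W)$.
\end{theorem}

The theorem is the combination of Propositions \ref{prop:lower} and \ref{prop:upper} below. Some restriction on $t$ is necessary: the ball of radius $1-1/d$ around the point mass at $\bone/d$ is all of $\PP$, whereas $V_d(t)\ge\sqrt d$. The two limiting regimes read as follows.

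\begin{cor}\leavevmode
\begin{enumerate}
\item For $d\ge2$ and $0<t\le1/d$, the number $1+\log N_d(t)$ lies between two positive absolute constant multiples of $\sqrt d\,(4t)^{-(d-1)}$.
\item For each fixed $t\in(0,1)$ we have, as $d\to\infty$,
\[
\log\log N_d(t)=(d-1)\log\frac{(1+t)^2}{4t}+\frac12\log d+O(1).
\]
\end{enumerate}
\end{cor}

\begin{proof}
For (1) take $t_0=1/2$ and use $1\le(1+t)^{2(d-1)}\le e^2$. For (2) take $t_0=t$ and note that $V_d(t)\to\infty$.
\end{proof}

From now on $t_0$ is fixed, and
\[
t_1:=\frac{1+t_0}2,\qquad\omega:=\frac{1-t_1}{1+t_1}.
\]
The letters $c,C,C_1,C_2,C_3$ denote positive constants that depend only on $t_0$. The values of $c$ and $C$ may change from line to line. On $(0,1)$ the function $\kappa$ is decreasing and larger than one, and $1/4\le t\kappa(t)\le1$. Since $-t\kappa'(t)/\kappa(t)=(1-t)/(1+t)$, we have
\begin{equation}\label{eq:scaling}
(t/s)^{\omega(d-1)}\le\frac{V_d(s)}{V_d(t)}\le(t/s)^{d-1},\qquad 0<s\le t\le t_1.
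\end{equation}

Our first auxiliary result gives the cost of turning a probability measure into a $D$-norm.

\begin{lemma}\label{lem:correct}
For each $Q\in\PP$ there is $Q^*\in\PP_D$ with $W(Q,Q^*)\le\tau(\mean(Q),\bone/d)$.
\end{lemma}

\begin{proof}
Write $\mean(Q)=(m_1,\dots,m_d)$. We may assume that $\delta:=\tau(\mean(Q),\bone/d)>0$. Put $I:=\set{i:m_i>1/d}$ and $f(\by):=\sum_{i\in I}y_i(1-1/(dm_i))$, so that $\int f\,dQ=\delta$. Define $\by^*\in\Delta$ by
\[
y_i^*:=\frac{y_i}{dm_i},\quad i\in I,\qquad\qquad y_i^*:=y_i+\frac{1/d-m_i}{\delta}f(\by),\quad i\notin I.
\]
Then $\tau(\by,\by^*)=f(\by)$, and the image $Q^*$ of $Q$ under $\by\mapsto\by^*$ has mean $\bone/d$.
\end{proof}

The second one is a change of measure, which underlies both bounds. Throughout the paper $\xi_1,\xi_1',\dots,\xi_d,\xi_d'$ are independent and standard exponential.

\begin{lemma}\label{lem:change}
Let $t,\sigma>0$ and $a_i,b_i>0$, $1\le i\le d$. Put
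\[
\psi_i(v):=a_iv_++b_iv_-,\qquad K:=\prod_{i=1}^d\frac{a_i(b_i+t)}{(a_i+b_i)t}.
\]
Let $\nu$ be the law of $(\sigma/t)(\epsilon_1\xi_1,\dots,\epsilon_d\xi_d)$, where the $\epsilon_i$ are Bernoulli variables with means $b_i/(b_i+t)$, independent of each other and of the $\xi_i$. For each $\bx\in\Delta$, the rv $\bY$ with components
\[
Y_i:=\bigl(x_i+\sigma(\xi_i/a_i-\xi_i'/b_i)\bigr)_+
\]
has the $\nu$-density
\[
\by\mapsto K\exp\biggl(\frac1\sigma\Bigl(t\norm{\by}_1-\sum_{i=1}^d\psi_i(y_i-x_i)\Bigr)\biggr).
\]
\end{lemma}

\begin{proof}
Both laws are product measures, so we consider one component and drop the index. The variable $\sigma(\xi/a-\xi'/b)$ has the density $\frac{ab}{(a+b)\sigma}e^{-\psi(v)/\sigma}$, $v\in\R$. The law of $Y$ and the corresponding factor of $\nu$ are therefore
\[
\frac a{a+b}\,e^{-\psi(y-x)/\sigma}\Bigl(\delta_0(dy)+\frac b\sigma\,dy\Bigr)\quad\text{and}\quad\frac t{b+t}\,e^{-ty/\sigma}\Bigl(\delta_0(dy)+\frac b\sigma\,dy\Bigr)
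\]
on $[0,\infty)$. Taking the ratio proves the lemma.
\end{proof}

Note that $\nu$ does not depend on $\bx$. Under the condition $a_i+b_i=1$, the largest possible value of a factor of $K$ is $\kappa(t)$, attained at $a_i=(1+t)/2$. This is the origin of the function $\kappa$.

\section{$D$-Norms Generated From a Random Sample}\label{sec:lower}

We first construct a distribution on $\Delta$ that gives mass $O(1/V_d(t))$ to every ball of radius $t$. The following anti-concentration bound is needed to get the right power of $d$.

\begin{lemma}\label{lem:anti}
Let $0<\varepsilon\le1$, $z_1,\dots,z_d\in[0,\infty]$ and $S:=\sum_{i=1}^d\min(z_i,\xi_i)$. For all $v\ge\varepsilon d$ we have $\Pr(\abs{S-v}\le1)\le C_\varepsilon/\sqrt d$, where $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
We may assume that $d\ge4/\varepsilon$. A $1$-Lipschitz map does not increase the variance, so $\Var(S)\le d$. If $E(S)\le\varepsilon d/2$, then Chebyshev's inequality gives the bound $16/(\varepsilon^2d)$.

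Otherwise $\sum_i\min(z_i,1)>\varepsilon d/2$, and at least $\varepsilon d/4$ indices satisfy $z_i\ge\varepsilon/4$. Each corresponding summand has variance at least $\Var(\min(\varepsilon/4,\xi_1))>0$. Hence $\Var(S)/d$ is bounded below in terms of $\varepsilon$. The third absolute central moments of the summands are bounded by an absolute constant, and the Berry--Esseen theorem for independent summands yields the assertion.
\end{proof}

\begin{lemma}\label{lem:small}
For $d\ge2$ and $0<t\le t_1$ there is $\mu\in\PP_D$ such that
\[
\mu\bigl(B(\bx,t(1-u/d))\bigr)\le\frac{C_1e^{-\omega u/2}}{V_d(t)},\qquad\bx\in\Delta,\quad0\le u\le d.
\]
\end{lemma}

\begin{proof}
Put $\rho:=(1-t)/(1+t)\ge\omega$. We apply Lemma \ref{lem:change} with
\[
a_i=a:=\frac{1+t}2,\qquad b_i=b:=\frac{1-t}2,\qquad\sigma:=\frac t{\rho d}.
\]
Then $K=\kappa(t)^d$ and $E(\epsilon_i)=\rho$. The set $A:=\set{\by\ge\bzero:1\le\norm{\by}_1\le1+\sigma}$ satisfies
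\begin{equation}\label{eq:slab}
\nu(A)=\Pr\Bigl(\rho d\le\sum_{i=1}^d\epsilon_i\xi_i\le\rho d+t\Bigr)\ge\frac{ct}{\sqrt d}.
\end{equation}
To see this, condition on $J:=\sum_i\epsilon_i$. For $J\ge1$ the sum is then gamma distributed with parameter $J$. The event $\abs{J-\rho d}\le\sqrt d$ has probability at least $3/4$. On this event Stirling's formula bounds the gamma density on $[\rho d,\rho d+1]$ from below by $c/\sqrt d$, provided that $d\ge C$. For the finitely many remaining $d$ use the event $J=d$ instead. It has probability at least $\omega^d$, and the gamma density with parameter $d$ is bounded away from zero on $[\omega d,d+1]$.

Let $\mu$ be the image of $\nu(\,\cdot\mid A)$ under $\by\mapsto\by/\norm{\by}_1$. It is invariant under permutations of the coordinates, so it belongs to $\PP_D$. Fix $\bx\in\Delta$ and $r=t(1-u/d)$, and put $S_\pm(\by):=\sum_i(y_i-x_i)_\pm$. If $\by\in A$ and $\by/\norm{\by}_1\in B(\bx,r)$, then
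\[
0\le S_+(\by)-S_-(\by)\le\sigma,\qquad S_-(\by)\le S_-(\by/\norm{\by}_1)\le r,
\]
and $aS_+(\by)+bS_-(\by)-t\norm{\by}_1\le S_-(\by)+\sigma-t$. With $S_\pm:=S_\pm(\bY)$, Lemma \ref{lem:change} thus gives
\begin{equation}\label{eq:tilted}
\nu(A)\,\mu(B(\bx,r))\le\frac e{\kappa(t)^d}\,E\Bigl(e^{(S_--t)/\sigma}\,1\{S_-\le r,\ 0\le S_+-S_-\le\sigma\}\Bigr).
\end{equation}

Condition on the signs of the variables $\xi_i/a-\xi_i'/b$. Their absolute values are then independent and exponential, with rate $a$ for a positive sign and rate $b$ for a negative sign. Hence $aS_+/\sigma$ and $bS_-/\sigma$ are conditionally independent, and both have the form considered in Lemma \ref{lem:anti}, with $z_i\in\set{0,\infty}$ and $z_i\in\set{0,bx_i/\sigma}$, respectively. For $s\ge t/2$ we have $as/\sigma\ge bs/\sigma\ge cd$, and therefore
\[
\Pr\bigl(\abs{S_+-s}\le\sigma,\ \abs{S_--s}\le\sigma\bigr)\le C/d.
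\]

Now split the expectation in \eqref{eq:tilted} according to $S_-\in(s_l-\sigma,s_l]$, where $s_l:=r-l\sigma$, $l\ge0$. The terms with $s_l\ge t/2$ contribute at most $(C/d)\sum_{l\ge0}e^{(r-t)/\sigma-l}$. On the remaining event we have $S_-\le\min(r,t/2)\le r/2+t/4$, so the integrand is at most $e^{(r-t)/(2\sigma)}e^{-\rho d/4}$. Since $(t-r)/\sigma=\rho u$, the expectation is at most $(C/d)e^{-\omega u/2}$. Together with \eqref{eq:slab} this gives
\[
\mu(B(\bx,r))\le\frac{Ce^{-\omega u/2}}{t\sqrt d\,\kappa(t)^d}\le\frac{4Ce^{-\omega u/2}}{V_d(t)}.\qedhere
\]
\end{proof}

A sample from $\mu$ whose size is a small multiple of $V_d(t)$ defines, after a slight correction, a random $D$-norm. We show that this $D$-norm lies in any given ball with exponentially small probability.

\begin{prop}[Lower bound]\label{prop:lower}
Let $d\ge2$ and $0<t\le t_0$. If $\PP_D$ is covered by $M$ closed $W$-balls of radius $t$ with centers in $\PP$, then $1+\log M\ge cV_d(t)$.
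\end{prop}

\begin{proof}
There is nothing to prove in cases where $V_d(t)\le C$. Put $s:=t(1-1/d)^{-2}\le4t$. If $s>t_1$, then $d\le C$ and $t>t_1/4$, so $V_d(t)\le C$. We may thus assume that $s\le t_1$, and then $V_d(s)\ge e^{-2}V_d(t)$ by \eqref{eq:scaling}. Put
\[
\beta:=\frac\omega4,\qquad n:=\Bigl\lfloor\frac{\beta V_d(s)}{4C_1}\Bigr\rfloor.
\]
If $n<2d^4$, then $\kappa(t_1)^{d-1}\le V_d(s)\le Cd^4$, which again forces $d\le C$ and $V_d(t)\le C$. So we may also assume that $n\ge2d^4$.

Let $\mu$ be given by Lemma \ref{lem:small} for the radius $s$. Let $\bX_1,\dots,\bX_n$ be independent with law $\mu$, and let $\bar{\bX}$ be their average. Each component of $\bX_1$ has mean $1/d$ and variance at most $1/d$. By Chebyshev's inequality, the event $F$ that all components of $\bar{\bX}$ are at most $1/d+1/d^2$ has probability at least $1-d^4/n\ge1/2$. On $F$ the point $\bz:=\bone-(d-1)\bar{\bX}$ lies in $\Delta$, and
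\[
P:=w\sum_{j=1}^n\delta_{\bX_j}+\frac1d\,\delta_{\bz}\in\PP_D,\qquad w:=\frac{1-1/d}n\ge\frac1{2n}.
\]

Fix $Q\in\PP$ and define
\[
g(\bx,u):=\min\bigl\{1,\,2nQ\bigl(B(\bx,s(1-u/d))\bigr)\bigr\},\qquad G(\bx):=\int_0^dg(\bx,u)\,du.
\]
Under any coupling of $P$ and $Q$, at most $Q(B(\bX_j,r))$ of the mass $w$ at $\bX_j$ stays within distance $r$. The transport of this mass therefore costs at least
\[
\int_0^s\bigl(w-Q(B(\bX_j,r))\bigr)_+\,dr\ge ws\Bigl(1-\frac{G(\bX_j)}d\Bigr).
\]
With $\bar G:=n^{-1}\sum_jG(\bX_j)$ we obtain $W(P,Q)\ge s(1-1/d)(1-\bar G/d)$ on $F$. In particular, $W(P,Q)\le t$ implies $\bar G\ge1$.

Fubini's theorem and Lemma \ref{lem:small} give $E(g(\bX_1,u))\le(\beta/2)e^{-2\beta u}$. Since $0\le g\le1$, differentiating $u\mapsto\exp(\beta\int_0^ug(\bx,v)\,dv)$ shows that
\[
e^{\beta G(\bx)}\le1+\beta\int_0^de^{\beta u}g(\bx,u)\,du.
\]
It follows that $E(e^{\beta G(\bX_1)})\le1+\beta/2$ and, by Markov's inequality, $\Pr(\bar G\ge1)\le e^{-\beta n/2}$.

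On $F$, the measure $P$ lies in one of the $M$ balls. Taking for $Q$ each of their centers, we conclude that $1/2\le Me^{-\beta n/2}$. As $n\ge cV_d(t)$, the assertion follows.
\end{proof}

\section{Fractional Coverings by Tilted Balls}\label{sec:frac}

To control the mean of an approximating measure we add a linear term to the cost. For $\bth\in[0,1]^d$ and $\bx,\by\in\R^d$ put
\[
\tau_\bth(\bx,\by):=\sum_{i=1}^d\bigl(\theta_i(y_i-x_i)_++(1-\theta_i)(y_i-x_i)_-\bigr).
\]
This function is $1$-Lipschitz in $\by$ with respect to $\norm\cdot_1$, and
\begin{equation}\label{eq:lagrange}
\tau_\bth(\bx,\by)=\tau(\bx,\by)+\ip{\bth}{\by-\bx}\le2,\qquad\bx,\by\in\Delta.
\end{equation}
The next result is the main step towards the upper bound. It is essential that its constant does not depend on $\bth$.

\begin{prop}\label{prop:frac}
For $d\ge2$, $0<t\le t_1$ and $\bth\in[0,1]^d$ there is $\lambda\in\PP$ such that
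\[
\lambda\set{\by:\,\tau_\bth(\bx,\by)\le t}\ge\frac1{C_2V_d(t)},\qquad\bx\in\Delta.
\]
\end{prop}

We will mix the measures $\nu$ of Lemma \ref{lem:change} over two parameters, a scale $\sigma$ and a shift $h$. For a given realization of the exponential variables, these parameters can be tuned so that $\bY$ is almost in $\Delta$ and its density is of the order $K$. Integration over the parameters then takes the place of a local limit theorem, much as in the Kac--Rice formula.

\begin{proof}
Put $\gamma:=(1-t_1)^2/8$. For $h\in\R$ and $\sigma>0$ we apply Lemma \ref{lem:change} with
\[
a_i:=\max(\theta_i+h,\gamma),\qquad b_i:=\max(1-\theta_i-h,\gamma),
\]
and we write $K_h$ and $\nu_{\sigma,h}$ for $K$ and $\nu$. Define a measure $\lambda_0$ on $\Delta$ by
\[
\lambda_0(A):=\int_{-5d}^{5d}\int_0^{t/4}K_h\,\nu_{\sigma,h}\Bigl\{\by:\,\bigl|\norm{\by}_1-1\bigr|\le2\sigma,\ \frac{\by}{\norm{\by}_1}\in A\Bigr\}\,\frac{d\sigma}\sigma\,dh.
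\]
We claim that
\begin{equation}\label{eq:two}
\lambda_0(\Delta)\le\frac{CV_d(t)}{d^2}\qquad\text{and}\qquad\lambda_0\set{\by:\,\tau_\bth(\bx,\by)\le t}\ge\frac c{d^2},\quad\bx\in\Delta.
\end{equation}
The measure $\lambda:=\lambda_0/\lambda_0(\Delta)$ then has the required property.

\emph{Step 1: The total mass.} Let $q_i$ be the $i$th factor of $K_h$, and put $p:=(1+t)/2$. If $\gamma\le\theta_i+h\le1-\gamma$, then $tq_i=t\kappa(t)-(\theta_i+h-p)^2$. Otherwise $\min(a_i,b_i)=\gamma$, and
\[
tq_i=\frac{a_ib_i}{a_i+b_i}+\frac{a_it}{a_i+b_i}\le\gamma+t\le t\kappa(t)-\gamma,
\]
because $t\kappa(t)=t+(1-t)^2/4$. As $t\kappa(t)\le1$, we have in both cases
\[
q_i\le\kappa(t)\exp\bigl(-\min\{(\theta_i+h-p)^2,\gamma\}\bigr).
\]
H\"older's inequality with $d$ factors yields
\begin{equation}\label{eq:holder}
\int_{-5d}^{5d}K_h\,dh\le\kappa(t)^d\bigl(\sqrt{\pi/d}+10d\,e^{-\gamma d}\bigr)\le\frac{C\kappa(t)^d}{\sqrt d}.
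\end{equation}

Under $\nu_{\sigma,h}$, the norm $\norm{\by}_1$ is distributed as $\sigma S/t$, where $S:=\sum_i\epsilon_i\xi_i$. The law of $S$ does not depend on $\sigma$. We have $E(S)\ge\gamma d/2$ and $\Var(S)\le2d$, so Chebyshev's inequality gives $E(1/(1+S))\le C/d$. Substituting $s=t/\sigma$ we obtain, for every $h$,
\begin{align*}
\int_0^{t/4}\nu_{\sigma,h}\bigl\{\bigl|\norm{\by}_1-1\bigr|\le2\sigma\bigr\}\frac{d\sigma}\sigma
&=E\Bigl(\int_4^\infty1\{\abs{S-s}\le2t\}\frac{ds}s\Bigr)\\
&\le E\Bigl(\frac{4t}{\max(4,S-2)}\Bigr)\le E\Bigl(\frac{8t}{1+S}\Bigr)\le\frac{Ct}d.
\end{align*}
Together with \eqref{eq:holder} and $t\kappa(t)\le1$, this proves the first part of \eqref{eq:two}.

\emph{Step 2: Dependence on the parameters.} Fix $\bx\in\Delta$. Let $\bY=\bY(\sigma,h)$ be the rv of Lemma \ref{lem:change}, built from the same exponential variables for all $(\sigma,h)$. Put
\[
T:=\norm{\bY}_1,\qquad\Psi:=\sum_{i=1}^d\psi_i(Y_i-x_i).
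\]
The event $F:=\set{\sum_i(\xi_i+\xi_i')\le4d}$ has probability at least $1/2$. In this step and the next one we fix a realization in $F$.

From $Y_i-x_i=\max\{\sigma(\xi_i/a_i-\xi_i'/b_i),-x_i\}$ we get
\begin{equation}\label{eq:psi}
\psi_i(Y_i-x_i)=\sigma\Bigl(\xi_i-\frac{a_i}{b_i}\xi_i'\Bigr)_++\min\Bigl\{b_ix_i,\ \sigma\Bigl(\xi_i'-\frac{b_i}{a_i}\xi_i\Bigr)_+\Bigr\}.
\end{equation}
Both $Y_i$ and \eqref{eq:psi} are locally Lipschitz functions of $(\log\sigma,h)$. On every line parallel to an axis, their derivatives are almost everywhere at most $\sigma(\xi_i+\xi_i')/\gamma^2$ in absolute value. For $Y_i$ this holds because $1/a_i$, $1/b_i$ and their $h$-derivatives are bounded by $1/\gamma^2$. For the derivative of \eqref{eq:psi} with respect to $\log\sigma$ it is clear.

For the $h$-derivative of \eqref{eq:psi}, note that $\log a_i$ and $\log b_i$ are $(1/\gamma)$-Lipschitz in $h$. Where the first term is positive we have $(a_i/b_i)\xi_i'\le\xi_i$, so its derivative is bounded by $2\sigma\xi_i/\gamma$. In the same way, the derivative of the second entry of the minimum is bounded by $2\sigma\xi_i'/\gamma$. Where the minimum equals $b_ix_i$, we have $b_ix_i\le\sigma\xi_i'$, and the derivative of $b_ix_i$ is bounded by $\sigma\xi_i'/\gamma$. Since $2/\gamma\le1/\gamma^2$, the stated bound follows.

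Put $\eta:=\gamma^2/(16d)$ and consider a rectangle
\[
\mathcal R=[\sigma_0,e^\eta\sigma_0]\times[h_0,h_0+\eta].
\]
On $\mathcal R$ we have $\sigma\le2\sigma_0$, so the above bounds sum over $i$ to at most $8d\sigma_0/\gamma^2=\sigma_0/(2\eta)$. Consequently,
\begin{equation}\label{eq:lip}
\norm{\bY-\bY(\sigma_0,h_0)}_1\le\sigma_0\quad\text{and}\quad\abs{\Psi-\Psi(\sigma_0,h_0)}\le\sigma_0\qquad\text{on }\mathcal R.
\end{equation}

\emph{Step 3: Tuning the parameters.} By \eqref{eq:psi}, the function $\Psi$ is continuous, nondecreasing in $\sigma$, and satisfies $0\le\Psi\le4d\sigma$. For each $h$ the equation
\[
\Psi(\sigma,h)+8\sigma=t
\]
thus has a unique solution $\sigma(h)\in(0,t/8]$, and this solution is continuous in $h$. Put $f(h):=T(\sigma(h),h)-1$. At $h=4d$ all $a_i$ are at least $4d$, which gives $f(4d)\le\sigma(4d)$. At $h=-4d$ all $b_i$ are at least $4d$, which gives $f(-4d)\ge-\sigma(-4d)$.

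If $f(4d)\ge0$, let $h_0:=4d$. If $f(4d)<0$ and $f(-4d)\le0$, let $h_0:=-4d$. Otherwise let $h_0$ be a zero of $f$ in $(-4d,4d)$. With $\sigma_0:=\sigma(h_0)$ we have in all cases
\[
\abs{f(h_0)}\le\sigma_0,\qquad h_0f(h_0)\ge0.
\]
Since $\psi_i(v)\ge\theta_iv_++(1-\theta_i)v_-+hv$, it follows that
\[
\tau_\bth\bigl(\bx,\bY(\sigma_0,h_0)\bigr)\le\Psi(\sigma_0,h_0)-h_0f(h_0)\le t-8\sigma_0.
\]
The rectangle $\mathcal R$ with corner $(\sigma_0,h_0)$ is contained in $(0,t/4]\times[-5d,5d]$. On $\mathcal R$, \eqref{eq:lip} gives $\abs{T-1}\le2\sigma_0$, $\Psi\ge t-9\sigma_0$ and $\norm{\bY/T-\bY(\sigma_0,h_0)}_1\le3\sigma_0$. Every $(\sigma,h)\in\mathcal R$ therefore satisfies
\begin{equation}\label{eq:good}
\abs{T-1}\le2\sigma,\qquad\tau_\bth(\bx,\bY/T)\le t,\qquad tT-\Psi\le11\sigma.
\end{equation}

\emph{Step 4: Integration.} For each realization in $F$, the set of parameters in $(0,t/4]\times[-5d,5d]$ that satisfy \eqref{eq:good} has measure at least $\eta^2$ with respect to $\sigma^{-1}d\sigma\,dh$. Where the last inequality in \eqref{eq:good} holds, the density in Lemma \ref{lem:change} is at most $e^{11}K_h$. By Fubini's theorem,
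\[
\frac{\eta^2}2\le\int_{-5d}^{5d}\int_0^{t/4}\Pr\bigl(\text{\eqref{eq:good} holds at }(\sigma,h)\bigr)\frac{d\sigma}\sigma\,dh\le e^{11}\lambda_0\set{\by:\,\tau_\bth(\bx,\by)\le t}.
\]
This is the second part of \eqref{eq:two}.
\end{proof}

We will use the proposition through the following consequence, which provides a short list of codebooks that serves all measures on a given finite set.

\begin{lemma}\label{lem:codebook}
Let $\Gamma\subset\Delta$ be finite, $\bth\in[0,1]^d$, $0<r\le t_1$ and $k\in\N$. There is a family of at most $\abs\Gamma+1$ tuples $(\by_1,\dots,\by_k)\in\Delta^k$ with the following property. For every finite measure $R$ on $\Gamma$, some tuple of the family satisfies
\[
R\Bigl\{\bx:\,\min_{1\le l\le k}\tau_\bth(\bx,\by_l)\le r\Bigr\}\ge\bigl(1-e^{-k/(C_2V_d(r))}\bigr)R(\Gamma).
\]
\end{lemma}

\begin{proof}
Draw $\by_1,\dots,\by_k$ independently from the measure $\lambda$ of Proposition \ref{prop:frac} for the radius $r$. Let $I\in\set{0,1}^\Gamma$ be the indicator function of the set on the left-hand side. Every component of $E(I)$ is at least $1-e^{-k/(C_2V_d(r))}$. By Carath\'eodory's theorem, $E(I)$ is a convex combination of at most $\abs\Gamma+1$ values of $I$. Choose one tuple for each of these values. For any $R$, at least one of the values has an $R$-integral that is not smaller than that of $E(I)$.
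\end{proof}

\section{Construction of a Net of $D$-Norms}\label{sec:upper}

For $L\in\N$ let $\Gamma_L$ be the set of points of $\Delta$ whose coordinates are multiples of $1/L$. It has at most $(L+1)^{d-1}$ elements. Rounding down the first $d-1$ coordinates of a point, and adding the remainders to the last one, moves the point by at most $d/L$. So for each $P\in\PP$ there is a probability measure $P'$ on $\Gamma_L$ with
\begin{equation}\label{eq:grid}
W(P,P')\le d/L.
\end{equation}
We fix a map $Q\mapsto Q^*$ as in Lemma \ref{lem:correct}. In bounded dimension a simple rounding argument suffices.

\begin{lemma}[Bounded dimension]\label{lem:bounded}
For $d\ge2$ and $0<t<1$ we have $\log N_d(t)\le3((2d+4)/t)^{d-1}$. The same bound holds for the entropy of $(\PP,W)$.
\end{lemma}

\begin{proof}
Take $L:=\lceil2(d+1)/t\rceil$. Joining the points of $\Gamma_L$ at distance $1/L$ gives a connected graph. By traversing a spanning tree we find a sequence $\bz_1,\dots,\bz_M$, $M\le2\abs{\Gamma_L}$, which visits all of $\Gamma_L$ and satisfies $\tau(\bz_l,\bz_{l+1})=1/L$.

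Given $P$, write $P'=\sum_lp_l\delta_{\bz_l}$. Define $Q:=\sum_lq_l\delta_{\bz_l}$ by letting $q_1+\dots+q_l$ be $p_1+\dots+p_l$ rounded down to a multiple of $1/M$. The distribution functions of $(p_l)$ and $(q_l)$ on $\set{1,\dots,M}$ differ by at most $1/M$, so their Wasserstein distance on the line is at most one. The map $l\mapsto\bz_l$ is $(1/L)$-Lipschitz, hence $W(P',Q)\le1/L$ and $W(P,Q)\le t/2$. If $P\in\PP_D$, then \eqref{eq:mean} and Lemma \ref{lem:correct} give $W(P,Q^*)\le t$. There are at most $\binom{2M-1}M\le4^M$ possible measures $Q$, and $L+1\le(2d+4)/t$.
\end{proof}

In high dimension we transport $P'$ in $L$ portions of equal mass. Before each portion we choose the tilt $\bth$ so that it counteracts the displacement of the mean caused by the earlier portions.

\begin{prop}[Upper bound]\label{prop:upper}
For $d\ge2$ and $0<t\le t_0$ we have $1+\log N_d(t)\le CV_d(t)$. The same bound holds for the covering numbers of $(\PP,W)$.
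\end{prop}

\begin{proof}
Put $\alpha:=1/(\omega(d-1))$. Choose $d_0\ge5$, depending only on $t_0$, such that
\[
\alpha\le1/2\quad\text{and}\quad t_0^{1-2\alpha}(2d^3)^\alpha\le t_1\qquad\text{for all }d\ge d_0.
\]
Since $V_d(t)\ge\max\{1,(4t)^{-(d-1)}\}$, Lemma \ref{lem:bounded} settles the case $d<d_0$. Let $d\ge d_0$.

\emph{Step 1: Radii and codebooks.} Put
\[
L:=\lceil d^3/t^2\rceil,\qquad k:=\lceil4C_2V_d(t)/L\rceil,\qquad r_j:=t(L/j)^\alpha,\quad4\le j\le L,
\]
and $r_1:=r_2:=r_3:=2$. Then
\begin{equation}\label{eq:radii}
\frac1L\sum_{j=1}^Lr_j\le\frac t{1-\alpha}+\frac6L\le t\Bigl(1+\frac Cd\Bigr).
\end{equation}
Let $4\le j\le L$. The choice of $d_0$ gives $t\le r_j\le t^{1-2\alpha}(2d^3)^\alpha\le t_1$, so \eqref{eq:scaling} yields $V_d(r_j)\le V_d(t)j/L$. Therefore
\begin{equation}\label{eq:fraction}
1-e^{-k/(C_2V_d(r_j))}\ge1-e^{-4/j}\ge2/j.
\end{equation}
For each such $j$ and each $\bth$ in $\Theta:=\set{0,1/L,\dots,1}^d$, fix a family $\mathcal F(j,\bth)$ as in Lemma \ref{lem:codebook}, with $\Gamma=\Gamma_L$ and $r=r_j$. These families do not depend on the measure that is to be approximated.

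\emph{Step 2: Transport in portions.} Let $P\in\PP$, and let $P'$ be as in \eqref{eq:grid}. We start with $R_L:=P'$ and $\bth_L:=\bzero$ and run through $j=L,L-1,\dots,1$. At the beginning of round $j$ we have a measure $R_j$ on $\Gamma_L$ of total mass $j/L$ and a vector $\bth_j\in[0,1]^d$. Let $\bth_j'\in\Theta$ be obtained by rounding down the coordinates of $\bth_j$.

Suppose first that $j\ge4$. By \eqref{eq:fraction} there are a tuple $(\by_1,\dots,\by_k)\in\mathcal F(j,\bth_j')$ and disjoint sets $A_1,\dots,A_k\subset\Gamma_L$ such that
\[
\tau_{\bth_j'}(\bx,\by_l)\le r_j\quad\text{for }\bx\in A_l,\qquad\sum_{l=1}^kR_j(A_l)\ge\frac2L.
\]
Then $\sum_l\lfloor kLR_j(A_l)\rfloor\ge2k-k=k$. So we can choose integers $0\le n_l\le kLR_j(A_l)$ with $n_1+\dots+n_k=k$. Define a probability measure on $\Gamma_L\times\Delta$ by
\[
\pi_j:=\sum_{l:\,n_l>0}\frac{n_l}k\,\frac{R_j(\,\cdot\cap A_l)}{R_j(A_l)}\otimes\delta_{\by_l}.
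\]
For $j\le3$ put instead $\pi_j:=(L/j)R_j\otimes\delta_{\bone/d}$.

In both cases the first marginal $P_j$ of $\pi_j$ satisfies $P_j/L\le R_j$, and we have $\tau_{\bth_j'}\le r_j$ on the support of $\pi_j$. Let $Q_j$ be the second marginal, and put
\[
e_j:=\int\tau\,d\pi_j,\qquad\bv_j:=\mean(Q_j)-\mean(P_j).
\]
As a difference of two points of $\Delta$, the vector $\bv_j$ satisfies $\norm{\bv_j}_2^2\le2$, and its positive components sum to at most one. Hence \eqref{eq:lagrange} gives
\begin{equation}\label{eq:round}
e_j+\ip{\bth_j}{\bv_j}\le e_j+\ip{\bth_j'}{\bv_j}+\frac1L\le r_j+\frac1L.
\end{equation}
We finish the round by setting
\[
R_{j-1}:=R_j-P_j/L,\qquad\bth_{j-1}:=\Pi(\bth_j+\varepsilon\bv_j),\qquad\varepsilon:=\sqrt{d/L},
\]
where $\Pi$ is the Euclidean projection onto $[0,1]^d$.

After the last round $R_0=0$. Thus $L^{-1}\sum_j\pi_j$ is a coupling of $P'$ and $Q:=L^{-1}\sum_jQ_j$.

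\emph{Step 3: The error.} For every $\bth\in[0,1]^d$ we have
\[
\norm{\bth_{j-1}-\bth}_2^2\le\norm{\bth_j-\bth}_2^2-2\varepsilon\ip{\bth-\bth_j}{\bv_j}+2\varepsilon^2.
\]
Summation over $j$ gives the regret bound of \citet{zinkevich03},
\begin{equation}\label{eq:regret}
\frac1L\sum_{j=1}^L\ip{\bth-\bth_j}{\bv_j}\le\frac d{2\varepsilon L}+\varepsilon=\frac32\sqrt{\frac dL}\le\frac{3t}{2d}.
\end{equation}
Take for $\bth$ the indicator vector of the positive components of
\[
\bar{\bv}:=\frac1L\sum_{j=1}^L\bv_j=\mean(Q)-\mean(P').
\]
Then $\ip{\bth}{\bar{\bv}}=\tau(\mean(Q),\mean(P'))$. From \eqref{eq:radii}, \eqref{eq:round} and \eqref{eq:regret} we obtain
\[
W(P',Q)+\tau(\mean(Q),\mean(P'))\le\frac1L\sum_{j=1}^L\bigl(e_j+\ip{\bth}{\bv_j}\bigr)\le t\Bigl(1+\frac Cd\Bigr).
\]
By \eqref{eq:mean} and \eqref{eq:grid}, replacing $P'$ by $P$ increases the left-hand side by at most $2d/L\le2t/d$. Therefore
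\[
W(P,Q)+\tau(\mean(Q),\mean(P))\le t':=t(1+C_3/d).
\]
In particular $W(P,Q)\le t'$. If $P\in\PP_D$, then Lemma \ref{lem:correct} shows that also $W(P,Q^*)\le t'$. So the measures $Q$ that can arise form a $t'$-net of $\PP$, and the measures $Q^*$ form a $t'$-net of $\PP_D$ that is contained in $\PP_D$.

\emph{Step 4: Counting.} The measures $Q_1,Q_2,Q_3$ are fixed. For $j\ge4$, the measure $Q_j$ is determined by $\bth_j'$, the chosen tuple and the integers $n_1,\dots,n_k$. For these there are at most $(L+1)^d$, $(L+1)^d$ and $4^k$ possibilities, respectively. The logarithm of the number of possible $Q$ is thus at most
\[
2dL\log(L+1)+kL\log4\le C\bigl(dL^2+V_d(t)\bigr).
\]
We have $dL^2\le4d^7t^{-4}$, whereas $V_d(t)\ge(4t)^{-4}\kappa(t_0)^{d-5}$ with $\kappa(t_0)>1$. Hence $dL^2\le CV_d(t)$, and we arrive at
\[
\log N_d\bigl(t(1+C_3/d)\bigr)\le CV_d(t),\qquad0<t\le t_0,
\]
and at the same bound for $\PP$. Finally we apply this with $t/(1+C_3/d)$ in place of $t$. By \eqref{eq:scaling}, the right-hand side grows by a factor of at most $(1+C_3/d)^{d-1}\le e^{C_3}$.
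\end{proof}

This completes the proof of Theorem \ref{thm:main}. For $t\le t_0$, the number of bits needed to specify an arbitrary extremal dependence structure in dimension $d$ up to the $d_W$-error $2dt$ is, apart from an additive constant, of the exact order $V_d(t)$. At this level of precision the moment constraint that defines a generator has no effect: it does not make the space smaller than $\PP$, and it can be imposed on the centers without changing the order of the entropy.

\begin{thebibliography}{99}

\bibitem[Aulbach et al.(2015)]{afz15}
Aulbach, S., Falk, M. and Zott, M. (2015). The space of $D$-norms revisited. \emph{Extremes} \textbf{18}, 85--97. arXiv:1403.6016.

\bibitem[Berger and Bochi(2019)]{bb19}
Berger, P. and Bochi, J. (2019). On emergence and complexity of ergodic decompositions. arXiv:1901.03300.

\bibitem[Berger(1971)]{berger71}
Berger, T. (1971). \emph{Rate Distortion Theory}. Prentice-Hall, Englewood Cliffs.

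\bibitem[Blackwell(1956)]{blackwell56}
Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} \textbf{6}, 1--8.

\bibitem[Bolley et al.(2007)]{bgv07}
Bolley, F., Guillin, A. and Villani, C. (2007). Quantitative concentration inequalities for empirical measures on non-compact spaces. \emph{Probab. Theory Related Fields} \textbf{137}, 541--593.

\bibitem[Chevallier(2018)]{chevallier18}
Chevallier, J. (2018). Uniform decomposition of probability measures: quantization, classification, rate of convergence. arXiv:1801.02871.

\bibitem[Falk(2019)]{falk19}
Falk, M. (2019). \emph{Multivariate Extreme Value Theory and D-Norms}. Springer, Cham.

\bibitem[Gasser et al.(2026)]{grs26}
Gasser, K., Ragone, F. and Segers, J. (2026). Clustering extremal dependence structures via Wasserstein distances between angular measures. arXiv:2610.21931.

\bibitem[Hashorva(2025)]{hashorva25}
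Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.

\bibitem[Im and Jeon(2026)]{ij26}
Im, C.~J. and Jeon, J.~M. (2026). Sharp local entropy bounds in the Wasserstein space. arXiv:2611.20685.

\bibitem[Kleinberg et al.(2013)]{ksu13}
Kleinberg, R., Slivkins, A. and Upfal, E. (2013). Bandits and experts in metric spaces. arXiv:1312.1277.

\bibitem[Kloeckner(2012)]{kloeckner12}
Kloeckner, B. (2012). A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. \emph{J. Topol. Anal.} \textbf{4}, 203--235.

\bibitem[Kolmogorov and Tikhomirov(1961)]{kt61}
Kolmogorov, A.~N. and Tikhomirov, V.~M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. (2)} \textbf{17}, 277--364.

\bibitem[Nguyen(2013)]{nguyen13}
Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.} \textbf{41}, 370--400.

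\bibitem[Shen et al.(2021)]{smp21}
Shen, H.-A., Moser, S.~M. and Pfister, J.-P. (2021). Sphere covering for Poisson processes. In \emph{Proc. IEEE Information Theory Workshop}.

\bibitem[Verd\'u(1996)]{verdu96}
Verd\'u, S. (1996). The exponential distribution in information theory. \emph{Probl. Inf. Transm.} \textbf{32}, 86--95.

\bibitem[Zhang et al.(2023)]{zbmnw23}
Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V.~A. and Wang, S. (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.

\bibitem[Zinkevich(2003)]{zinkevich03}
Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proc. 20th International Conference on Machine Learning}, 928--936.

\end{thebibliography}

\end{document}
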